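# BOUNDED MIXTURES: A SHORT PROOF OF THE STATIONARITY BOUND FOR ALIGNMENT-GATED MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment-Gated Momentum (AGAM) stores one average of past gradients and steps along another, which it selects after seeing the current gradient. Its stationarity bound was proved by estimating the two averages separately and solving a coupled system of inequalities in expectation. We give a **deterministic** proof that consists of **two inequalities and one telescoping sum**. Both averages mix the same two vectors with a memory weight of at most $\beta$, so one application of Cauchy–Schwarz controls both. The proof recovers the full theorem for AGAM-SGD and AGAM-Adam. It also widens the step-size range, reduces the dependence on the preconditioner's condition number from quadratic to linear, and does not need unbiased gradients.

## 1 INTRODUCTION

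Convergence proofs for momentum methods commonly balance the decrease of the objective against the error of the momentum buffer. In AGAM (AlSuwaidi et al., 2026), however, the buffer is not the direction of the step. A gate, computed for each tensor from the current gradient, decides how much of the buffer is applied. The gate is therefore correlated with the gradient noise, as is the preconditioner.

The main theorem of AlSuwaidi et al. bounds the average squared gradient norm despite this dependence. It is Theorem D.6 of their conference submission, the version we follow throughout, and is numbered D.7 on arXiv. Their proof uses four estimates: for the gated direction, the objective, the step length, and the buffer. The last is obtained by conditional expectation. Because the estimates feed into one another, the proof closes with two absorption arguments and an induction showing that the absorbed moments are finite.

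**Our approach.** We treat the buffer and the applied direction as objects of the same kind. In every coordinate, each is a weighted average of the previous buffer and the current gradient, with weight at most $\beta$ on the buffer. We prove one error estimate for *all* such averages and track the larger of the two errors. Since the estimate holds for every choice of weights, their dependence on the noise is irrelevant. The quantity it bounds is exactly the remainder in the descent inequality, so there is no system to solve.

**Our Key Contributions:**

- **Methodological:** We prove the stationarity bound directly from the update rules. There is no separate estimate for the gate, no conditioning, no absorption, and no auxiliary constant to tune (Section 5.1).
- **Theoretical:** The resulting bound holds along every trajectory and improves every coefficient of the original. It also covers coordinate-wise gates and gates that are written into the buffer.
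- **Geometric:** Separately, we reduce AGAM's sharp $3+2\sqrt2$ descent certificate to completing a square (Appendix A).

## 2 RELATED WORK

### 2.1 Momentum and Adaptive Methods

Pairing a descent inequality with a tracking recursion is an established strategy, and we use it too. A tracking recursion for moving averages appears in Wang et al. (2017, Lemma 2). Expanding the descent term by polarization, and keeping the negative squared step to pay for gradient drift, is familiar from PAGE (Li et al., 2021).

Two analyses are closest to ours. Guo et al. (2021) combine these ingredients for Adam-type methods with bounded preconditioners, using a recursion in conditional expectation. Our inequality (7) is a form of their descent lemma. Beikmohammadi et al. (2024, Lemma 1) give a pathwise Lyapunov inequality for momentum with biased gradients, for a fixed scalar coefficient and no preconditioner. Dispensing with unbiasedness is thus known in that setting. In both works the step follows the stored average, so neither result covers AGAM.

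Barakat & Bianchi (2020) use a kinetic-energy potential instead. Their argument restricts the growth of the preconditioner between consecutive steps, which the AGAM theorem does not assume.

### 2.2 Quasi-Hyperbolic and Alignment-Aware Methods

Quasi-hyperbolic momentum (Ma & Yarats, 2019) steps along a fixed combination of the gradient and the buffer. AlSuwaidi et al. (2026) show that AGAM is an adaptive version of it. The normalized buffer and the preconditioner in Section 3 are theirs, and we rederive the identities we need. Adaptive Memory (Topollai & Choromanska, 2026) adapts the stored coefficient itself. Its nonconvex guarantee has a vanishing rate, with a momentum cap of order $T^{-1/2}$.

What we add is the joint treatment of the stored and applied averages, through an inequality that is uniform in their weights.

## 3 METHOD: BOUNDED MIXTURES

### 3.1 Optimizer-Agnostic Form

A **$\beta$-mixture** of $(\boldsymbol z,\boldsymbol g)$ is a vector $\boldsymbol B\boldsymbol z+(\boldsymbol I-\boldsymbol B)\boldsymbol g$, where $\boldsymbol B$ is diagonal with entries in $[0,\beta]$. We study iterations of the form

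$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\boldsymbol u_t,\qquad \boldsymbol u_t=\boldsymbol H_t\boldsymbol d_t,\qquad \boldsymbol z_{t+1}\text{ and }\boldsymbol d_{t+1}\text{ are }\beta\text{-mixtures of }(\boldsymbol z_t,\boldsymbol g_{t+1}), \tag{1}
$$

for $t\ge1$, with $\boldsymbol H_t$ symmetric positive definite. The stored average $\boldsymbol z_t$ and the applied average $\boldsymbol d_t$ may use different weights, chosen in any way.

### 3.2 AGAM-SGD and AGAM-Adam

AGAM gives each tensor the gate $\gamma_t=(1+s_t)/2$, where $s_t$ is the cosine between its stochastic gradient $\boldsymbol g_t$ and the base optimizer's proposed update. We use only $\gamma_t\in[0,1]$. The formulas below apply tensor by tensor, with $\boldsymbol m_0=\boldsymbol z_0=\boldsymbol 0$. In each display, the first two equations define the optimizer and the last two define the notation of the original theorem.

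For **AGAM-SGD**,

$$
\boldsymbol m_t=\beta\boldsymbol m_{t-1}+\boldsymbol g_t,\qquad \boldsymbol u_t=\gamma_t\beta\boldsymbol m_{t-1}+\boldsymbol g_t,\qquad \boldsymbol z_t=(1-\beta)\boldsymbol m_t,\qquad \boldsymbol H_t=\frac{1-\beta+\gamma_t\beta}{1-\beta}\boldsymbol I .
$$

For **AGAM-Adam**, with $\beta=\beta_1$ and Adam's denominator $\mathbf D_t=\operatorname{diag}(\sqrt{\hat{\boldsymbol v}_t})+\epsilon\boldsymbol I$,

$$
\boldsymbol m_t=\beta\boldsymbol m_{t-1}+(1-\beta)\boldsymbol g_t,\quad \boldsymbol u_t=\mathbf D_t^{-1}\frac{\gamma_t\beta\boldsymbol m_{t-1}+(1-\gamma_t\beta)\boldsymbol g_t}{1-\gamma_t\beta^t},\quad \boldsymbol z_t=\frac{\boldsymbol m_t}{1-\beta^t},\quad \boldsymbol H_t=\mathbf D_t^{-1}.
$$

Writing $\boldsymbol m_{t-1}$ in terms of $\boldsymbol z_{t-1}$ gives

$$
\boldsymbol d_t:=\boldsymbol H_t^{-1}\boldsymbol u_t=\frac{p\,\boldsymbol z_{t-1}+q\,\boldsymbol g_t}{p+q},\qquad
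(p,q)=\begin{cases}(\gamma_t\beta,\ 1-\beta)&\text{for SGD},\\ (\gamma_t\beta(1-\beta^{t-1}),\ 1-\gamma_t\beta)&\text{for Adam},\end{cases} \tag{2}
$$

and $\boldsymbol z_t$ is the same expression with $\gamma_t=1$. Since $0\le p\le\beta$ and $q\ge1-\beta$, the weight $p/(p+q)$ lies in $[0,\beta]$. Hence both optimizers have the form (1).

## 4 THEORETICAL ANALYSIS

From here on, vectors comprise all tensors. Write

$$
\boldsymbol F_t=\nabla f(\boldsymbol\theta_t),\qquad \boldsymbol\xi_t=\boldsymbol g_t-\boldsymbol F_t,\qquad \boldsymbol e_t=\boldsymbol z_t-\boldsymbol F_t .
$$

### 4.1 Stationarity with Fixed Momentum

The original theorem takes a deterministic $\boldsymbol\theta_1$ and the updates of Section 3.2, with one $\beta\in(0,1)$ for all tensors and no decoupled weight decay. Its remaining hypotheses are as follows.

**Assumption 1** (Objective). *The gradient $\nabla f$ is $L$-Lipschitz for some $L>0$, and $f\ge f^\star$.*

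**Assumption 2** (Oracle). *Conditionally on the past, $\boldsymbol\xi_t$ has mean zero and second moment at most a deterministic $\sigma_t^2<\infty$.*

**Assumption 3** (Preconditioner). *Almost surely, $h_-\boldsymbol I\preceq\boldsymbol H_t\preceq h_+\boldsymbol I$ for all $t$, where $0<h_-\le h_+<\infty$ are constants.*

Set $\Delta=f(\boldsymbol\theta_1)-f^\star$, $\kappa=h_+/h_-$, and $\bar\sigma_T^2=T^{-1}\sum_{t=1}^T\sigma_t^2$.

**Theorem 4.1** (Stationarity bound; AlSuwaidi et al., 2026). *Let Assumptions 1–3 hold, and let*

$$
0<\eta\le\min\left\{\frac{h_-}{4Lh_+^2},\ \frac{(1-\beta)h_-}{\sqrt{24}\,\beta Lh_+^2}\right\}. \tag{3}
$$

*Then, for every $T\ge1$, AGAM-SGD and AGAM-Adam satisfy*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\boldsymbol F_t\|^2\le\frac{8\Delta}{\eta h_-T}+\frac{12\kappa^2\,\mathbb E\|\boldsymbol e_1\|^2}{(1-\beta)T}+12\kappa^2\left(1+\frac1{1-\beta}\right)\bar\sigma_T^2 . \tag{4}
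$$

### 4.2 A Pathwise Bound

We deduce Theorem 4.1 from a stronger statement about arbitrary sequences. Denote the larger of the stored and applied errors by

$$
r_t=\max\left\{\|\boldsymbol z_t-\boldsymbol F_t\|^2,\ \|\boldsymbol d_t-\boldsymbol F_t\|^2\right\}.
$$

**Theorem 4.2** (Pathwise bound). *Let Assumption 1 hold and let $\beta\in[0,1)$. Consider any sequences satisfying (1) with $0\prec h_-\boldsymbol I\preceq\boldsymbol H_t\preceq h_+\boldsymbol I$. If $0<L\eta h_+\le1-\beta$, then for every $T\ge1$,*

$$
\sum_{t=1}^T\|\boldsymbol F_t\|^2\le\frac{2\Delta}{\eta h_-}+\frac{\kappa}{1-\beta}\left(r_1+\sum_{t=2}^T\|\boldsymbol\xi_t\|^2\right). \tag{5}
$$

## 5 PROOF AND CONSEQUENCES OF THE STATIONARITY BOUND

Apart from Cauchy–Schwarz, we quote only the smoothness inequality $f(\boldsymbol y)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac L2\|\boldsymbol y-\boldsymbol x\|^2$, valid whenever $\nabla f$ is $L$-Lipschitz (Nesterov, 2004, Lemma 1.2.3). We write $\|\boldsymbol x\|_{\boldsymbol H}^2=\langle\boldsymbol x,\boldsymbol H\boldsymbol x\rangle$.

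### 5.1 Proof of Theorem 4.2

Replacing $(\eta,\boldsymbol H_t)$ by $(\eta h_+,\boldsymbol H_t/h_+)$ preserves the iterates, $\eta h_-$, and $\kappa$. So assume $h_+=1$. Then $h_-=1/\kappa$ and $L\eta\le1-\beta$.

**Mixing.** For $b\in[0,\beta]$, Cauchy–Schwarz with the weights $b+b(1-b)+(1-b)^2=1$ gives, for all real $x,y,w$,

$$
\big(bx+by+(1-b)w\big)^2\le bx^2+\frac b{1-b}\,y^2+w^2\le\beta x^2+\frac\beta{1-\beta}\,y^2+w^2 .
$$

Every $\beta$-mixture of $(\boldsymbol z_t,\boldsymbol g_{t+1})$ differs from $\boldsymbol F_{t+1}$ by

$$
\boldsymbol B(\boldsymbol z_t-\boldsymbol F_t)+\boldsymbol B(\boldsymbol F_t-\boldsymbol F_{t+1})+(\boldsymbol I-\boldsymbol B)\boldsymbol\xi_{t+1}.
$$

Apply the scalar inequality in each coordinate and use $\|\boldsymbol F_t-\boldsymbol F_{t+1}\|\le L\eta\|\boldsymbol u_t\|\le(1-\beta)\|\boldsymbol u_t\|$. Since $\boldsymbol z_{t+1}$ and $\boldsymbol d_{t+1}$ are both such mixtures,

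$$
r_{t+1}\le\beta r_t+\beta(1-\beta)\|\boldsymbol u_t\|^2+\|\boldsymbol\xi_{t+1}\|^2 . \tag{6}
$$

**Descent.** By smoothness, polarization, and $\boldsymbol H_t^2\preceq\boldsymbol H_t\preceq\boldsymbol I$,

$$
\begin{aligned}
\frac2\eta\big(f(\boldsymbol\theta_t)-f(\boldsymbol\theta_{t+1})\big)
&\ge2\langle\boldsymbol F_t,\boldsymbol H_t\boldsymbol d_t\rangle-(1-\beta)\|\boldsymbol u_t\|^2\\
&=\|\boldsymbol F_t\|_{\boldsymbol H_t}^2+\|\boldsymbol d_t\|_{\boldsymbol H_t}^2-\|\boldsymbol d_t-\boldsymbol F_t\|_{\boldsymbol H_t}^2-(1-\beta)\|\boldsymbol u_t\|^2\\
&\ge h_-\|\boldsymbol F_t\|^2-\big[r_t-\beta\|\boldsymbol u_t\|^2\big].
\end{aligned} \tag{7}
$$

**Summation.** Rearranged, (6) says that the bracket in (7) is at most $(r_t-r_{t+1}+\|\boldsymbol\xi_{t+1}\|^2)/(1-\beta)$. Use this for $t<T$, and the trivial bound $r_T/(1-\beta)$ for $t=T$. The sum of (7) over $t=1,\dots,T$ then telescopes to

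$$
h_-\sum_{t=1}^T\|\boldsymbol F_t\|^2\le\frac{2\Delta}\eta+\frac1{1-\beta}\left(r_1+\sum_{t=2}^T\|\boldsymbol\xi_t\|^2\right).
$$

Dividing by $h_-=1/\kappa$ gives (5). □

### 5.2 Proof of Theorem 4.1

By Section 3.2, both optimizers have the form (1). Put $x=L\eta h_+$. Condition (3) says that $\kappa x\le1/4$ and $\beta\kappa x\le(1-\beta)/\sqrt{24}$. Hence

$$
x\le\kappa x=(1-\beta)\kappa x+\beta\kappa x<\frac{1-\beta}2, \tag{8}
$$

and Theorem 4.2 applies to almost every trajectory.

By (2) with $\boldsymbol z_0=\boldsymbol 0$, each coordinate of $\boldsymbol d_1$ lies between those of $\boldsymbol z_1$ and $\boldsymbol g_1$ (for Adam, all three are equal). Thus $r_1\le\|\boldsymbol e_1\|^2+\|\boldsymbol\xi_1\|^2$. Taking expectations in (5) gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\boldsymbol F_t\|^2\le\frac{2\Delta}{\eta h_-T}+\frac{\kappa\,\mathbb E\|\boldsymbol e_1\|^2}{(1-\beta)T}+\frac{\kappa}{1-\beta}\,\bar\sigma_T^2 . \tag{9}
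$$

As $\kappa\ge1$, each term is at most its counterpart in (4). □

### 5.3 Consequences

*Remark 5.1 (Constants and hypotheses).* The derivation of (9) needs only $\eta\le(1-\beta)/(Lh_+)$, a range more than $2\kappa$ times as wide as (3), by (8). From Assumption 2 it uses only $\mathbb E\|\boldsymbol\xi_t\|^2\le\sigma_t^2$. For AGAM-SGD with $\beta=0.9$, $h_-=1$, and $h_+=10$, the largest admissible step grows from about $2.3\times10^{-4}/L$ to $10^{-2}/L$. The coefficient of $\bar\sigma_T^2$ falls from $13{,}200$ to $100$.

*Remark 5.2 (Other gates).* The weights of the stored average in (1) may also depend on the current gradient. Theorem 4.2 therefore covers persistent gating and restarts of a moving average, so state preservation is not needed for a bound of this kind. For example, the SGD form of Adaptive Memory with a fixed cap $\beta_{\max}<1$ and proximal weight $\lambda\ge0$ is the case $\boldsymbol d_t=\boldsymbol z_t$, $\boldsymbol H_t=\boldsymbol I$, $\beta=(\beta_{\max}+\lambda)/(1+\lambda)$.

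*Remark 5.3 (The factor $\kappa$).* Linear growth in $\kappa$ is necessary in the generality of Theorem 4.2. Take an integer $\kappa$, zero memory weights, and a one-dimensional $f$ satisfying Assumption 1 with slope one on $[\theta_1-\eta,\theta_1]$. Run $\kappa$ steps with $(g_t,H_t)=(1,1/\kappa)$, then one step with $(g_t,H_t)=(-1,1)$, and repeat. Each cycle returns to $\theta_1$, adding $\kappa+1$ to $\sum_tF_t^2$ and only $4$ to $\sum_t\xi_t^2$.

## 6 CONCLUSION

The stationarity bound for AGAM rests on one property of the gate: it keeps the memory weight in $[0,\beta]$. The stored buffer shares that property, so a single recursion controls both errors and cancels the remainder of the descent inequality. Like the original theorem, our bound retains a noise term at fixed variance and does not cover AGAM-Lion or decoupled weight decay. Because it holds for every gate, it also does not explain why the cosine gate should outperform other choices.

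## A GEOMETRY OF THE APPLIED DIRECTION

AlSuwaidi et al. (2026, Lemma D.3) also prove a one-step certificate, which is independent of the stationarity bound. They find its constant by differentiating a rational function. Completing a square gives the constant, the equality case, and sharpness at once.

**Lemma A.1** (Descent certificate). *For nonzero $\boldsymbol g,\boldsymbol m$, let $s$ be their cosine and $\rho=\|\boldsymbol m\|/\|\boldsymbol g\|$. Let $\boldsymbol u=\frac{1-s}2\boldsymbol g+\frac{1+s}2\boldsymbol m$ be the AGAM-SGD direction. Then*

$$
Q:=\frac{2\langle\boldsymbol g,\boldsymbol u\rangle}{\|\boldsymbol g\|^2}=1-s+\rho s(1+s),
$$

*and the following hold.*

1. *If $s\ge0$ or $s=-1$, then $Q>0$. Otherwise, $Q>0$ if and only if $\rho<(1-s)/(-s(1+s))$.*
2. *If $\rho<3+2\sqrt2$, then $Q>0$. If $\rho=3+2\sqrt2$, then $Q\ge0$, with equality exactly at $s=1-\sqrt2$.*
3. *In dimension at least two, each $\rho>3+2\sqrt2$ admits vectors with $Q<0$.*

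*Proof.* Expanding the inner product gives the formula for $Q$, and item 1 can be read from it. Let $c=1+\sqrt2$, so that $c^2=2c+1=3+2\sqrt2$. Then

$$
Q=(1+cs)^2+(c^2-\rho)(-s)(1+s).
$$

For $-1<s<0$, the last term has the sign of $c^2-\rho$. The square vanishes exactly at $s=-1/c=1-\sqrt2$, a cosine that is attained in dimension at least two. Items 2 and 3 follow. □
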